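# A Gap Between Decision Trees and Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which decision boundaries a kernel support vector machine (SVM) learns without the curse of dimensionality. For flat and spherical boundaries, Paccolat, Spigler and Wyart predicted an error exponent above $1/3$ in every dimension. They suggested that this escape needs a regular boundary, but gave no proof or exponent for irregular ones. We answer the question for all polyhedral concepts, including decision trees and intersections of halfspaces, and for kernels such as the Laplace kernel and the ReLU neural tangent kernel.

Suppose the boundary has a corner. In every dimension $d\ge6$, the hard-margin SVM trained on $n$ noiseless examples then has expected error $\Theta(n^{-2/d})$. This already applies to a tree with two splits. No deterministic choice of the soft-margin penalty improves the rate beyond $n^{-6/d}$.

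A polyhedral concept without a corner is a parity of halfspaces, and it is learned with an exponent that does not depend on $d$. For axis-aligned trees the error is then at most $n^{-1/3+o(1)}$. The proofs use smooth scores that threshold exactly to the target away from its corners. These scores control both the norm of the SVM and the location of its dual weights.

## 1 Introduction

On tabular data, decision trees often outperform neural networks. Irregular targets and uninformative features are two of the reported causes (Grinsztajn et al., 2022). A very small tree has both:

$$y(x)=+1\iff x_1>0\ \text{ and }\ x_2>0,\qquad x\in(-1,1)^d. \tag{1}$$

Any tree of this size that fits $n$ random examples has expected error $O(\log n/n)$. A kernel machine, or a wide network in the lazy regime, instead predicts the sign of a score

$$x\mapsto\sum_{i=1}^n\alpha_iy_iK(x_i,x)+b .$$

**Why classification might escape the curse.** Kumar (2026) distinguishes approximating a tree's indicator from recovering its decision set by thresholding. The indicator has infinite Radon total variation. A smooth barrier score, however, thresholds exactly to a box, and its norm can be accounted for face by face.

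The same distinction matters statistically. Paccolat, Spigler and Wyart (2021) considered kernels with a cusp $|x-x'|^\xi$, where $0<\xi<2$. Using scaling arguments and simulations, they predicted that the SVM learns a flat or spherical boundary with error $n^{-\beta}$, where

$$\beta=\frac{d-1+\xi}{3d-3+\xi}>\frac13. \tag{2}$$

Regression with the same kernels has an exponent of order $1/d$. They also suggested that (2) breaks down when the boundary varies at small scales, so that more regularity is needed as $d$ grows. This leaves a question: *which boundaries bring the curse back, and at what rate?* Minimax lower bounds do not answer it for trees, which other algorithms learn quickly. To our knowledge, the exponent of the SVM was unknown even for (1).

**This paper.** We apply the exact-thresholding idea one scale at a time. Smoothing the label at scale $z$ preserves its sign except within distance $O(z)$ of the places where faces meet. This gives a barrier score for each scale. For $d\ge6$ the finest scale, $h=n^{-1/d}$, dominates the cost of fitting the sample. We show that the error is of the order of the volume $h^2$ of an $h$-neighbourhood of the corners.

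**Contributions (informal).** Let $y$ be any Boolean function of finitely many halfspaces, and let $d\ge6$.

1. *A corner determines the learning curve.* If $y$ has a corner, the hard-margin SVM has error $\Theta(n^{-2/d})$, whatever the value of $\xi\in(0,2)$ (Theorem 2).
2. *Soft margins do not remove the curse.* Every deterministic penalty gives error $\Omega(n^{-6/d})$ (Theorem 3).
3. *Corners are the only obstruction.* Otherwise $y$ is a parity of halfspaces, and the error exponent has a dimension-free lower bound (Theorem 4).
4. *The obstruction depends on the norm.* On convex polytopes, maximum-margin shallow networks in the variation norm have error $\tilde O(n^{-1/3+2/d})$ (Proposition 6).

## 2 Related Work

**Learning curves of kernel classifiers.** The closest work is Paccolat, Spigler and Wyart (2021), extended to lazy networks by Paccolat, Petrini et al. (2021). We borrow their exponent (2) to choose a tube width, but we do not assume their prediction. Rigorous upper bounds under noise or margin conditions include Steinwart and Scovel (2007) and Cabannes and Vigogna (2023). Lai et al. (2024) prove minimax optimality of kernel classifiers over Sobolev-type classes. Our lower bounds concern a fixed algorithm on each fixed target.

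**Lower bounds for kernel methods.** Imaizumi and Fukumizu (2019) and Parhi and Nowak (2023) separate networks from linear estimators in regression. Such arguments do not apply here, since the SVM is nonlinear in the labels and only its sign is evaluated. Dimension and margin lower bounds (Ben-David et al., 2002; Kamath et al., 2020) produce a hard member of a large concept class.

**Polynomial thresholds.** Minsky and Papert (1969) showed that intersections of two halfspaces have unbounded threshold degree, and Sherstov (2013) proved strong quantitative versions. The algebraic step in Lemma 8 is a form of their observation that a quadrant is not the positive set of a polynomial.

**Interpolation and leave-one-out bounds.** Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) prove inconsistency of Sobolev interpolation under label noise. We take from that line of work the use of bumps whose radii are nearest-neighbour distances. Lemma 10 is a variant of the span bound of Vapnik and Chapelle (2000).

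## 3 Problem Setup

**Data.** Let $d\ge6$, and let $\Omega\subset\mathbb R^d$ be bounded, open and convex. The distribution $P$ on $\Omega$ has a density bounded above and away from zero. We observe independent $x_1,\dots,x_n\sim P$ with labels $y_i=y(x_i)$. The error of a score is $R(f)=P\{yf\le0\}$. Throughout, $h=n^{-1/d}$ and $n$ is large. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$, $P$, $y$ and the kernel. They do not depend on $n$ or on the penalty.

**Polyhedral concepts.** Fix finitely many distinct hyperplanes $\Pi_j=\{\ell_j=0\}$, with $\ell_j$ affine and $|\nabla\ell_j|=1$. The label $y:\mathbb R^d\setminus\bigcup_j\Pi_j\to\{\pm1\}$ is constant on each cell of this arrangement. Examples are axis-aligned and oblique trees, finite ensembles of trees, polytopes, and classifiers computed by ReLU networks.

Let $x\in\Omega$ lie on $\Pi_j$ and on no other hyperplane. We say that $\Pi_j$ *jumps at* $x$ if $y$ differs on its two sides near $x$. The concept **has a corner** if some $\Pi_j$ jumps at one such point but not at another. In (1), the hyperplane $\{x_1=0\}$ jumps where $x_2>0$ and does not jump where $x_2<0$.

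**Lemma 1.** *A polyhedral concept has no corner if and only if $y=\pm\operatorname{sign}\prod_{j\in J}\ell_j$ on $\Omega$ for some index set $J$.*

*Proof.* Such a parity has no corner. Conversely, suppose there is no corner, and let $J$ index the hyperplanes that jump somewhere. Then $y\cdot\operatorname{sign}\prod_{j\in J}\ell_j$ jumps nowhere. A generic segment in $\Omega$ crosses the hyperplanes one at a time, so this product is constant. ∎

**Kernels.** Fix $\xi\in(0,2)$ and put $s=(d+\xi)/2$. We assume that the reproducing kernel Hilbert space $\mathcal H$ equals $H^s(\Omega)$, the space of restrictions of $H^s(\mathbb R^d)$, with equivalent norms. This holds for the Laplace kernel ($\xi=1$) and for Matérn kernels of order $\nu<1$ ($\xi=2\nu$), at any fixed bandwidth.

It also holds with $\xi=1$ for the standard ReLU neural tangent kernels, after embedding $\Omega$ in a sphere (Chen and Xu, 2021; Bietti and Bach, 2021). Haas et al. (2023) list the architectures and give the transfer to Euclidean domains.

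**Support vector machines.** Let $\|f\|$ be either the norm of $\mathcal H$ or the distance in $\mathcal H$ from $f$ to the constants. The second choice gives the SVM with a free offset. Write $\langle\cdot,\cdot\rangle$ for the associated bilinear form. For $T\in(0,\infty]$, let $f_{n,T}$ minimize

$$\tfrac12\|f\|^2+T\sum_i(1-y_if(x_i))_+ .$$

The hard-margin SVM $f_n=f_{n,\infty}$ minimizes $\|f\|$ subject to $y_if(x_i)\ge1$. It is unique unless there is an offset and all labels agree, in which case we take that constant label. For finite $T$ we fix any measurable choice of minimizer that ignores the order of the sample.

The optimality conditions give multipliers $0\le\alpha_i\le T$ such that $f=f_{n,T}$ satisfies

$$\langle f,g\rangle=\sum_i\alpha_iy_ig(x_i)\quad(g\in\mathcal H),\qquad
\alpha_i=\begin{cases}0&\text{if }y_if(x_i)>1,\\ T&\text{if }y_if(x_i)<1.\end{cases} \tag{3}$$

For $T=\infty$, taking $g=f$ gives $\sum_i\alpha_i=\|f\|^2$.

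### 3.1 Three facts about Sobolev spaces

For a ball $Q$, let $|f|_Q$ be the Sobolev–Slobodeckij seminorm of order $s$ on $Q$. Rescaling a ball of radius $r$ to the unit ball multiplies it by $r^{\xi/2}$. We use the following standard facts.

- **(S1)** $|f(x)-f(x')|\lesssim|x-x'|^{\xi/2}\|f\|$ on $\Omega$.
- **(S2)** $\sum_Q|f|_Q^2\lesssim\|f\|^2$ for disjoint balls $Q\subset\Omega$.
- **(S3)** On the unit ball $\mathbb B$, each $u\in H^s(\mathbb B)$ is within $C|u|_{\mathbb B}$ of a polynomial of degree less than $s$. This holds in $H^s(\mathbb B)$ (Dupont and Scott, 1980), and hence in the Hölder space $C^{\xi/2}(\mathbb B)$.

## 4 Learning Corners via Hard-Margin Kernel Machines

**Theorem 2.** *Every polyhedral concept satisfies $\mathbb E R(f_n)\lesssim n^{-2/d}$. If the concept has a corner, then*

$$\mathbb E R(f_n)\asymp n^{-2/d}.$$

*Proof outline.* Let $\Gamma$ be the union of the pairwise intersections of the hyperplanes, and divide $\Omega$ into dyadic shells around $\Gamma$. For the shell at distance $z$ we build a score $g_z$. It never has the wrong sign at a sample point, and it has margin at least one at the sample points of that shell. The expected squared norms decay geometrically in $\log(z/h)$. Summing the scores gives $\mathbb E\|f_n\|^2\lesssim h^{2-2s}$.

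Substituting $g_z$ in (3) shows that distant shells carry little dual weight. Two nearby leave-one-out errors with the same label need large dual weights. Together these facts allow only $O(h^{2-d})$ such errors in expectation, which is the upper bound.

For the lower bound, place about $h^{2-d}$ balls of radius $h$ along a corner. No nonzero polynomial has the sign pattern of a corner. Hence an accurate score is bounded and Hölder at scale $h$ on a typical ball. It then cannot attain margin one at a sample point near the centre. A resampling argument shows that this conflict has constant probability. Full proofs are in Appendices B–D. ∎

**Remark (irrelevant features).** Concept (1) depends on two coordinates. Nevertheless, for each fixed $d\ge6$ the SVM needs order $\varepsilon^{-d/2}$ examples to reach expected error $\varepsilon$. Each further irrelevant coordinate raises this exponent by $1/2$.

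## 5 Learning Corners via Soft-Margin Kernel Machines

A soft margin lets the SVM give up on the points near a corner. The curse remains.

**Theorem 3.** *Suppose $y$ has a corner. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all deterministic $T\in(0,\infty]$,*

$$\mathbb E R(f_{n,T})\ \ge\ c\,n^{-\frac{4s}{(s-1)d}}\ \ge\ c\,n^{-6/d}.$$

*If $T\ge n^{\xi/d}$, then $\mathbb E R(f_{n,T})\ge c\,n^{-2/d}$.*

The penalty may depend on $n$, $P$ and $y$.

*Proof outline.* A score that resolves a corner down to scale $z$ has size $O(\|f\|z^{s-1})$ along most of that corner. Moving one nearby sample point across the boundary changes the score there by at least $cTh^\xi$. Since $\|f\|\lesssim Tn$, this forces $z^{s-1}\gtrsim h^{2s}$. Appendix D gives the proof. ∎

## 6 When Classification Is Easy

Without corners, a single smooth score thresholds exactly to the concept. The rate is then controlled by a tube-mass condition on that score.

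**Theorem 4.** *Suppose $y=\operatorname{sign}\psi$ almost everywhere on $\Omega$ for a polynomial $\psi$, and that $P\{|\psi|\le t\}\lesssim t^b$ for some $b>0$. Then $\mathbb E R(f_n)\lesssim n^{-b/(b+2)}$. In particular, a parity of $k\ge1$ halfspaces has error $O(n^{-1/(2k+1)})$.*

The proof is in Appendix C.

**Corollary 5 (dichotomy for trees).** *Let $y$ be an axis-aligned decision tree. If $y$ is a parity of decision stumps on $\Omega$, then $\mathbb E R(f_n)=O(n^{-\gamma})$ for every $\gamma<1/3$. Otherwise $\mathbb E R(f_n)\asymp n^{-2/d}$.*

*Proof.* A parity of stumps is the sign of $\psi(x)=\prod_jq_j(x_j)$, where the polynomials $q_j$ have simple roots. Thus $\mathbb E|\psi|^{-b}<\infty$ for every $b<1$, and Markov's inequality gives the hypothesis of Theorem 4. The other case follows from Lemma 1 and Theorem 2. ∎

For comparison, we turn to the norm of shallow networks. Let $\|\cdot\|_V$ be the variation norm on $\Omega$ generated by the neurons $(w^\top x+b)_+$ with $|w|=1$ and $|b|\le1+\sup_\Omega|x|$. It is the bounded-domain counterpart of Radon total variation. Margin maximization in such a norm describes the training of both layers of a wide network, under the assumptions of Chizat and Bach (2020).

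**Proposition 6.** *Let the positive class be an intersection of halfspaces. Let $f$ satisfy $y_if(x_i)\ge1$ for all $i$, with $\|f\|_V$ within a fixed factor of the infimum. For every $\zeta>0$, with probability at least $1-\zeta$,*

$$R(f)\le C_\zeta\,n^{-1/3+2/d}\log^3n .$$

For $d\ge13$ this is polynomially faster than the kernel rate on (1). Appendix E derives it from known results and Lemma 7.

## 7 Conclusion and Future Work

Thresholding lets a kernel machine avoid approximating the jump in a label. At a corner, however, a score with the correct sign must also be very flat, and the curse of dimensionality returns. For polyhedral concepts in dimension $d\ge6$ this is the only obstruction, and it fixes the hard-margin exponent at $2/d$.

**Future directions.** We have not treated dimensions $d\le5$, where faces compete with corners. Nor have we treated smoother kernels, shrinking bandwidths or penalties chosen from the data. For small penalties, Theorem 3 establishes the curse but does not identify the exponent.

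## References

- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
- V. Cabannes, S. Vigogna. A case of exponential convergence rates for SVM. *AISTATS*, 2023.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- L. Grinsztajn, E. Oyallon, G. Varoquaux. Why do tree-based models still outperform deep learning on typical tabular data? *NeurIPS*, 2022.
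- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- M. Imaizumi, K. Fukumizu. Deep neural networks learn non-smooth functions effectively. *AISTATS*, 2019.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.
- J. Lai, Z. Li, D. Huang, Q. Lin. The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148, 2024.
- T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- J. Paccolat, L. Petrini, M. Geiger, K. Tyloo, M. Wyart. Geometric compression of invariant manifolds in neural nets. *J. Stat. Mech.*, 2021. arXiv:2007.11471.
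- J. Paccolat, S. Spigler, M. Wyart. How isotropic kernels perform on simple invariants. *Mach. Learn.: Sci. Technol.*, 2021. arXiv:2006.09754.
- R. Parhi, R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory*, 2023.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

## Supplementary Materials

- Appendix A: bumps and corners.
- Appendix B: barrier scores at every scale.
- Appendix C: the upper bound in Theorem 2, and Theorem 4.
- Appendix D: Theorem 3 and the lower bound in Theorem 2.
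- Appendix E: Proposition 6.

Almost surely the sample points are distinct and lie on no hyperplane. We assume this throughout.

## A Bumps and Corners

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals one on $B(0,3/4)$. Put $\varphi_{x,r}=\varphi((\cdot-x)/r)$.

**Lemma 7.** *In this lemma allow any $\xi\in(0,d)$, with $s=(d+\xi)/2$.*

*(a) If the balls $B(x_i,r_i)$ are disjoint and $r_i\le1$, then*

$$\Big\|\sum_ic_i\varphi_{x_i,r_i}\Big\|_{H^s(\mathbb R^d)}^2\lesssim\sum_ic_i^2r_i^{-\xi}.$$

*(b) For each fixed measurable $W\subset\Omega$ there is a function $G_W$ that equals $y_i$ at the sample points in $W$, vanishes at the other sample points, and satisfies*

$$\mathbb E\|G_W\|^2_{H^s(\mathbb R^d)}\lesssim nP(W)h^{-\xi}.$$

*Proof.* (a) Let $t\ge0$ be an integer. By disjointness and scaling, the map $c\mapsto\sum_ic_i\varphi_{x_i,r_i}$ is bounded from $\ell^2$ with weights $r_i^{d-2t}$ into $H^t$. Interpolate between $t=0$ and an integer $t>s$ (Bergh and Löfström, 1976, Chapters 5 and 6). The resulting weights are $r_i^{d-2s}=r_i^{-\xi}$.

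(b) Let $r_i$ be the minimum of $h$ and half the distance from $x_i$ to its nearest neighbour. Put $G_W=\sum_{x_i\in W}y_i\varphi_{x_i,r_i}$. For $t\le h$, a union bound gives $\Pr(r_i<t\mid x_i)\lesssim(t/h)^d$. Since $\xi<d$, we get $\mathbb E[r_i^{-\xi}\mid x_i]\lesssim h^{-\xi}$. Now apply (a). ∎

Write $e_Q(f)=\operatorname{vol}\{x\in Q:y(x)f(x)\le0\}$, and let $[f]_Q$ be the Hölder seminorm of order $\xi/2$ on $Q$.

**Lemma 8 (accurate scores are small at a corner).** *Suppose $y$ has a corner. There are a flat $\Gamma_0$ of dimension $d-2$, a ball $B_0\subset\Omega$ centred on $\Gamma_0$, and $\varepsilon_0>0$ with the following property. If $Q\subset B_0$ is a ball of radius $r$ centred on $\Gamma_0$, and $f\in\mathcal H$ has $e_Q(f)\le\varepsilon_0r^d$, then*

$$\sup_Q|f|+r^{\xi/2}[f]_Q\lesssim r^{\xi/2}|f|_Q .$$

*Each label occupies a fixed positive fraction of every such ball $Q$.*

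*Proof.* Let $\Pi=\{\ell=0\}$ jump at one point and not at another. After a small perturbation, the segment between these points crosses the distinct flats $\Pi\cap\Pi_j$ one at a time. At some crossing point $x_0$, on a flat $\Gamma_0$, the jump appears or disappears.

Every hyperplane of the arrangement through $x_0$ contains $\Gamma_0$. Choose $B_0\subset\Omega$ centred at $x_0$ and meeting no other hyperplane. All the balls $Q$ in the statement then rescale to the same sign pattern $Y$ on $\mathbb B$. Take $x_0$ as the origin. The pattern $Y$ jumps across exactly one of the two halves of $\Pi\setminus\Gamma_0$. In particular, it takes both signs.

No nonzero polynomial $p$ has $Yp\ge0$ almost everywhere on $\mathbb B$. To see this, write $p=\ell^ap_1$, where $p_1$ does not vanish identically on $\Pi$. Each half of $(\Pi\setminus\Gamma_0)\cap\mathbb B$ contains a point where $p_1\ne0$. At both points, $p$ changes sign across $\Pi$ if and only if $a$ is odd. This is incompatible with $Y$.

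We claim that $\|u\|_\infty\le C|u|_{\mathbb B}$ whenever $\operatorname{vol}\{Yu\le0\}\le\varepsilon_0$, for suitable $C$ and $\varepsilon_0$. Otherwise there are $u_m$ with

$$\|u_m\|_\infty=1,\qquad |u_m|_{\mathbb B}\to0,\qquad \operatorname{vol}\{Yu_m\le0\}\to0 .$$

By (S3), a subsequence converges uniformly to a polynomial $p$ with $\|p\|_\infty=1$ and $Yp\ge0$ almost everywhere. This is a contradiction.

Finally, (S3) and equivalence of norms on polynomials give $[u]_{\mathbb B}\lesssim\|u\|_\infty+|u|_{\mathbb B}$. Rescaling proves the lemma. ∎

## B Barrier Scores at Every Scale

Define

$$\Gamma=\bigcup_{i\ne j}(\Pi_i\cap\Pi_j),\qquad \delta(x)=\min\{1,\operatorname{dist}(x,\Gamma)\},\qquad D(x)=\min_j|\ell_j(x)|,$$

with $\delta=1$ if $\Gamma$ is empty. In any fixed bounded region,

$$\operatorname{vol}\{\delta\le z\}\lesssim z^2,\qquad \operatorname{vol}\{\delta\le z,\ D\le t\}\lesssim zt. \tag{4}$$

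Both bounds are immediate for $z\ge1$. For $z<1$, a point with $\delta\le z$ is within $z$ of two nonparallel hyperplanes. At least one of them is not parallel to the hyperplane that realizes $D$. Each bound therefore reduces to the volume of an intersection of two nonparallel slabs.

Partition $\Omega$ into the core $U_*=\{\delta<h\}$ and the shells $U_z=\{z\le\delta<2z\}$, where $z\in\{h,2h,4h,\dots\}$ and $z\le1$. With $\beta$ as in (2), put

$$\tau_z=z\,(z/h)^{-\beta d},\qquad \kappa=2s-2-2\beta d .$$

Since $\beta d>2$, we have $\tau_z\le h\le z$. Also $\beta\le\frac13+\frac{2\xi}{9(d-1)}$, so $d\ge6$ gives

$$\kappa\ge\frac{d-6}3+\xi\Big(1-\frac{4d}{9(d-1)}\Big)\ge\frac{7\xi}{15}. \tag{5}$$

**Lemma 9.** *For each shell there is a random $g_z\in\mathcal H$ with $y_ig_z(x_i)\ge0$ for all $i$, and*

$$y_ig_z(x_i)\ge w_i:=\max\Big\{1,\frac{\min(D(x_i),z)}{\tau_z}\Big\}\quad(x_i\in U_z),\qquad
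\mathbb E\|g_z\|^2\lesssim h^{2-2s}(h/z)^\kappa .$$

*Consequently,*

$$\mathbb E\|f_n\|^2\lesssim h^{2-2s}. \tag{6}$$

*Proof.* Write $\tau=\tau_z$.

*The barrier.* There is $a>0$, depending only on the arrangement, such that $B(x,az)$ meets at most one hyperplane whenever $\delta(x)\ge z/4$. Indeed, parallel hyperplanes are a fixed distance apart, and a point within $az$ of two nonparallel ones is within $Caz$ of their intersection.

Let $\omega$ be a smooth radial probability density that is positive exactly on the open unit ball. Let $\omega_{az}$ be its rescaling to radius $az$. If $\delta(x)\ge z/4$, then

$$y(x)\,(y*\omega_{az})(x)\ge c_0\min\{1,D(x)/z\}.$$

The left side is one if $y$ is constant on $B(x,az)$. Otherwise, by symmetry, it is the $\omega$-mass of the slab $\{v:|v_1|\le D(x)/(az)\}$.

Let $V$ be the $z/4$-neighbourhood of $U_z$. By mollifying an indicator, choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $V$, is supported within $z/2$ of $U_z$, and has derivatives of order $t$ bounded by $C_tz^{-t}$. Put $\psi_z=\chi\cdot(y*\omega_{az})$. Then $y\psi_z\ge0$ everywhere off the hyperplanes.

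By (4), $\|\psi_z\|_{H^t}^2\lesssim z^{2-2t}$ for each integer $t\ge0$. Interpolation gives $\|\psi_z\|_{H^s}^2\lesssim z^{2-2s}$.

*The correction.* Let $I=\{i:x_i\in U_z,\ D(x_i)\le\tau\}$. For $i\in I$, let $r_i$ be the minimum of $z/4$ and half the distance from $x_i$ to the nearest other sample point in the tube $\{D\le\tau\}$. The balls $B(x_i,r_i)$ are disjoint and lie in $V$. Define

$$g_z=\frac{2z}{c_0\tau}\,\psi_z+\sum_{i\in I}y_i\varphi_{x_i,r_i}.$$

We check the margin at a sample point $x_l$.

- If $D(x_l)\le\tau$, no bump other than its own reaches $x_l$. The margin is nonnegative, and it is at least $1=w_l$ when $x_l\in U_z$.
- If $D(x_l)>\tau$ and $x_l\in V$, put $w=\min(D(x_l),z)/\tau\ge1$. The margin is at least $2w-1\ge w$.
- If $x_l\notin V$, no bump reaches it, and the margin is nonnegative.

*The norm.* Put $\mu=nz^d=(z/h)^d\ge1$, so that $\tau=z\mu^{-\beta}$. The barrier term has squared norm $\lesssim z^{2-2s}\mu^{2\beta}$.

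A ball of radius $2t$ meets the tube in volume $\lesssim\tau t^{d-1}$. Thus $\Pr(r_i<t\mid x_i)\lesssim n\tau t^{d-1}$ for $t\le z/4$. Since $\xi<d-1$ and $n\tau z^{d-1}=\mu^{1-\beta}\ge1$,

$$\mathbb E[r_i^{-\xi}\mid x_i]\lesssim z^{-\xi}+(n\tau)^{\xi/(d-1)}\lesssim(n\tau)^{\xi/(d-1)}.$$

By (4), $\mathbb E|I|\lesssim nz\tau$. Lemma 7(a) bounds the expected squared norm of the correction by a constant times

$$z\,(n\tau)^{1+\xi/(d-1)}=z^{2-2s}\mu^{(1-\beta)(d-1+\xi)/(d-1)}=z^{2-2s}\mu^{2\beta}.$$

This equals $h^{2-2s}(h/z)^\kappa$, as required.

*The sum.* The function $G_{U_*}+\sum_zg_z$ has margin at least one on the whole sample. Lemma 7(b) and (4) give $\mathbb E\|G_{U_*}\|^2\lesssim nh^{2-\xi}=h^{2-2s}$. Since $\kappa>0$, Minkowski's inequality gives (6). ∎

## C Upper Bounds

In this appendix $T=\infty$ and $f=f_n$. Let $f^{-i}$ be the SVM trained without $x_i$, and put $\mathcal L=\{i:y_if^{-i}(x_i)\le0\}$. By exchangeability,

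$$\mathbb E R(f_{n-1})=\mathbb E|\mathcal L|/n. \tag{7}$$

**Lemma 10.** *If $W\subset\Omega$ meets at most $N$ cubes of a grid of side $r$, then*

$$|\{i\in\mathcal L:x_i\in W\}|\le2N+Cr^\xi\sum_{x_i\in W}\alpha_i .$$

*Proof.* If $\alpha_i=0$, then $f$ is also optimal without $x_i$. Hence either $f^{-i}=f$, or both are constants of the same sign. In both cases $i\notin\mathcal L$. So every $i\in\mathcal L$ has $\alpha_i>0$.

Let $i,i'\in\mathcal L$ be distinct and have the same label. Put $u=f-f^{-i}$ and $m=y_iu(x_i)\ge1$. For $j\ne i$ with $\alpha_j>0$,

$$y_ju(x_j)=1-y_jf^{-i}(x_j)\le0 .$$

Thus (3) gives $\langle f,u\rangle\le\alpha_im$. Also $\langle f^{-i},u\rangle\ge0$, because $f$ is feasible for the smaller sample. Subtracting gives $\|u\|^2\le\alpha_im$. Since $y_iu(x_{i'})\le0$, (S1) gives

$$m^2\lesssim|x_i-x_{i'}|^\xi\|u\|^2\le|x_i-x_{i'}|^\xi\alpha_im .$$

Hence $\alpha_i\gtrsim|x_i-x_{i'}|^{-\xi}$.

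Group the errors in $W$ by cube and label. At most $2N$ of them are alone in their group. Each of the others has $\alpha_i\gtrsim r^{-\xi}$. ∎

### C.1 Proof of the upper bound in Theorem 2

By (4), the core meets $O(h^{2-d})$ grid cubes of side $h$. Its total dual weight is at most $\|f\|^2$. By Lemma 10 and (6), its expected number of errors is $O(h^{2-d}+h^\xi h^{2-2s})=O(h^{2-d})$.

Now fix a shell $U_z$. Substituting $g_z$ in (3) and using Cauchy–Schwarz gives

$$M_z:=\mathbb E\sum_{x_i\in U_z}\alpha_iw_i\le\mathbb E\big[\|f\|\,\|g_z\|\big]\lesssim h^{2-2s}(h/z)^{\kappa/2}.$$

Put $\rho=h(z/h)^{2/9}$, so that $\tau_z\le\rho\le z$. Divide $U_z$ into the layers

$$W_0=\{\min(D,z)\le\rho\},\qquad W_l=\{2^{l-1}\rho<\min(D,z)\le2^l\rho\}\quad(l\ge1).$$

Only layers with $2^l\rho\le2z$ can be nonempty. On $W_l$ we have $w_i\ge2^{l-1}$.

Cover $W_l$ by grid cubes of side $r_l=2^{l/2}\rho$. If $2^l\rho<z$, these cubes lie in $\{\delta\le Cz,\ D\le C2^l\rho\}$. Otherwise they lie in $\{\delta\le Cz\}$. In both cases (4) bounds their number by $Cz\,2^l\rho\,r_l^{-d}$.

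By Lemma 10, the expected number of errors in $U_z$ is at most a constant times

$$\sum_{l\ge0}\Big(z\rho^{1-d}\,2^{l(1-d/2)}+M_z\rho^\xi\,2^{l(\xi/2-1)}\Big)\lesssim z\rho^{1-d}+M_z\rho^\xi .$$

Using $d\ge6$ and (5),

$$z\rho^{1-d}\le h^{2-d}(h/z)^{1/9},\qquad
M_z\rho^\xi\lesssim h^{2-d}(h/z)^{\kappa/2-2\xi/9}\le h^{2-d}(h/z)^{\xi/90}.$$

Summing over dyadic $z\ge h$ gives $\mathbb E|\mathcal L|\lesssim h^{2-d}=nh^2$. Now (7) proves the bound. ∎

### C.2 Proof of Theorem 4

For $\Lambda\ge1$ put $W=\{|\psi|<1/\Lambda\}$. The score $\Lambda\psi+G_W$ is feasible, so

$$\mathbb E\|f\|^2\lesssim\Lambda^2+n^{1+\xi/d}\Lambda^{-b}.$$

Choose $\Lambda^{2+b}=n^{1+\xi/d}$, which makes the two terms equal. Apply Lemma 10 to all of $\Omega$, with $r=\Lambda^{-2/(d+\xi)}$. This gives

$$\mathbb E|\mathcal L|\lesssim r^{-d}+r^\xi\Lambda^2\asymp n^{2/(2+b)},$$

and (7) proves the first claim.

For a product of $k$ of the functions $\ell_j$, the inequality $|\psi|\le t$ forces $|\ell_j|\le t^{1/k}$ for some $j$. Hence $b=1/k$ is admissible. ∎

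## D Lower Bounds

Let $f=f_{n,T}$. Comparing objectives with the hard-margin solution gives $\|f\|\le\|f_n\|$.

We also have $\|f\|\lesssim Tn$. To see this, apply (3) to $g=f-b$, where $b$ is the constant closest to $f$ in $\mathcal H$, or $b=0$ when there is no offset. Then $\sup|g|\lesssim\|f\|$, so $\|f\|^2\lesssim Tn\|f\|$. Together with (6), this gives

$$\mathbb E\|f\|^2\lesssim L^2,\qquad L:=\min\{h^{1-s},Tn\}.$$

We will prove that, for a small constant $c_1$,

$$\mathbb E R(f)\gtrsim z^2,\qquad z:=c_1\min\big\{h,\ (Th^\xi/L)^{1/(s-1)}\big\}. \tag{8}$$

If $T\ge h^{-\xi}$, including $T=\infty$, then $z=c_1h$. For every finite $T$ we have $Th^\xi/L\ge h^\xi/n=h^{2s}$. Since $s>3$, also $4s/(s-1)<6$. Thus (8) implies Theorem 3 and the lower bound in Theorem 2.

**Step 1: three coupled samples.** Take $\Gamma_0$ and $B_0$ from Lemma 8. Choose $N\asymp h^{2-d}$ disjoint balls $Q\subset B_0$ of radius $h$, centred on $\Gamma_0$. Write $\lambda Q$ for the concentric ball of radius $\lambda h$.

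Let $\varepsilon\in(0,1/4)$ be a small constant, to be fixed at the end of Step 3. Until then, constants do not depend on $\varepsilon$ unless so marked. Define

$$A^0=\tfrac34Q\setminus\tfrac12Q,\qquad A^\pm=\varepsilon Q\cap\{y=\pm1\}.$$

For $\sigma\in\{0,+,-\}$, let $\mathcal E_Q^\sigma$ be the event that $Q$ contains exactly one sample point and that this point lies in $A^\sigma$. Its probability is $nP(A^\sigma)(1-P(Q))^{n-1}$. This is at least $c$ for $\sigma=0$, and at least $c\varepsilon^d$ for $\sigma=\pm$.

On $\mathcal E_Q^0$, let $\alpha_Q$ and $y_Q$ be the multiplier and label of the point in $Q$. Otherwise put $\alpha_Q=0$. Let $x_Q$ be the centre of $Q$, and apply (3) to $g=\sum_Q\alpha_Qy_Q\varphi_{x_Q,h}$. By Lemma 7(a),

$$\sum_Q\alpha_Q^2\lesssim\|f\|\Big(h^{-\xi}\sum_Q\alpha_Q^2\Big)^{1/2}.$$

Hence $h^\xi\sum_Q\alpha_Q^2\lesssim\|f\|^2$. Combining this with (S2), at least half of the balls satisfy

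$$\mathbb E\big[|f|_Q^2+h^\xi\alpha_Q^2\big]\lesssim L^2h^{d-2}\le h^{-\xi}. \tag{9}$$

Fix such a ball. Conditionally on $\mathcal E_Q^\sigma$, the unordered sample consists of $n-1$ independent points from $P(\cdot\mid Q^c)$ and one independent point $X^\sigma$ from $P(\cdot\mid A^\sigma)$. Couple the three conditional laws by using the same $n-1$ outside points. Let $f^\sigma$ be the three SVMs, and let $\alpha^\sigma$ be the multiplier of $X^\sigma$.

By (9) and Markov's inequality under each conditional law, with probability at least $1/2$,

$$h^{\xi/2}|f^0|_Q+h^\xi\alpha^0\le C,\qquad |f^\pm|_Q^2\le C_\varepsilon L^2h^{d-2}. \tag{10}$$

We claim that (10) is incompatible with

$$e_Q(f^\sigma)\le\eta\,z^2h^{d-2}\quad\text{for all three }\sigma, \tag{11}$$

where $\eta>0$ is a sufficiently small constant depending on $\varepsilon$. Assume that both hold.

**Step 2: the points $X^\pm$ lie inside the margin.** For small $\eta$, the bound in (11) is less than $\varepsilon_0h^d$ and less than $\operatorname{vol}A^\pm$. Each $f^\sigma$ therefore takes both signs on $\varepsilon Q$, and so has a zero there. Lemma 8 and (10) give $[f^0]_Q\lesssim h^{-\xi/2}$. Hence

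$$|f^0|\le C\varepsilon^{\xi/2}\quad\text{on }\varepsilon Q .$$

Put $u=f^+-f^0$ and $t=h^{\xi/2}\|u\|$. At a zero of $f^+$ in $\varepsilon Q$ we have $|u|\le C\varepsilon^{\xi/2}$. By (S1),

$$|u|\le C\varepsilon^{\xi/2}(1+t)\ \text{ on }\varepsilon Q,\qquad |u|\le C(1+t)\ \text{ on }Q. \tag{12}$$

Subtract the identities (3) for $f^+$ and $f^0$, with $g=u$. By the second part of (3), a strictly larger margin never comes with a larger multiplier. Each common sample point therefore contributes a nonpositive term, and

$$\|u\|^2\le\alpha^+|u(X^+)|+\alpha^0|u(X^0)|. \tag{13}$$

The bump $\phi=\varphi_{x_Q,h/2}$ equals one at $X^\pm$. It vanishes at $X^0$ and at all outside points, and $\|\phi\|\lesssim h^{-\xi/2}$. So (3) gives $\alpha^+=\langle u,\phi\rangle$, and hence $h^\xi\alpha^+\le Ct$. Substituting this, (10) and (12) into (13) yields

$$t^2\le C\varepsilon^{\xi/2}t(1+t)+C(1+t).$$

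For small $\varepsilon$ it follows that $t\le C$, with $C$ independent of $\varepsilon$. By (12), $|f^+|\le C\varepsilon^{\xi/2}<1$ on $\varepsilon Q$. The same argument applies to $f^-$.

For $T=\infty$ this contradicts the margin constraint at $X^+$, which proves the claim. For finite $T$ it shows that $\alpha^+=\alpha^-=T$.

**Step 3: moving the point changes the score.** Put $v=f^+-f^-$. By (3), $\langle v,\phi\rangle=2T$, so $\|v\|\ge cTh^{\xi/2}$. The subtraction used for (13) now gives

$$\|v\|^2\le T\big(v(X^+)+v(X^-)\big).$$

At one of these two points, therefore, $v\ge\|v\|^2/(2T)\ge ch^{\xi/2}\|v\|$. By (S1), the oscillation of $v$ on $\varepsilon Q$ is at most $C(\varepsilon h)^{\xi/2}\|v\|$. For small $\varepsilon$ we conclude that

$$f^+-f^-\ge cTh^\xi\quad\text{throughout }\varepsilon Q. \tag{14}$$

Fix $\varepsilon$. From now on constants may depend on it, but not on $c_1$ or $\eta$.

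**Step 4: both scores are nearly zero somewhere.** Take $c_1\le\varepsilon/4$. Then $\varepsilon Q$ contains $M\asymp(h/z)^{d-2}$ disjoint balls $Q'$ of radius $z$ centred on $\Gamma_0$.

By (11), at most $(2\eta/\varepsilon_0)(h/z)^{d-2}$ of them have $e_{Q'}(f^+)>\varepsilon_0z^d$ or $e_{Q'}(f^-)>\varepsilon_0z^d$. For small $\eta$ this is less than $M/2$.

The squared seminorm is superadditive over disjoint subsets of $Q$. By (10), one of the remaining balls therefore has $|f^+|_{Q'}^2+|f^-|_{Q'}^2\lesssim L^2z^{d-2}$. On that ball Lemma 8 gives

$$\sup_{Q'}|f^\pm|\lesssim z^{\xi/2}Lz^{(d-2)/2}=Lz^{s-1}\le c_1^{s-1}Th^\xi .$$

For small $c_1$ this contradicts (14). The claim is proved.

**Step 5: summation.** With probability at least $1/2$ in the coupling, (11) fails. The three events $\mathcal E_Q^\sigma$ are disjoint, and their probabilities are bounded below. Hence

$$\mathbb E\,e_Q(f)\ge\sum_\sigma\Pr(\mathcal E_Q^\sigma)\,\mathbb E\,e_Q(f^\sigma)\gtrsim z^2h^{d-2}.$$

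Sum over the at least $N/2\asymp h^{2-d}$ balls that satisfy (9), and use the lower bound on the density. This proves (8). ∎

## E Maximum Margin in the Variation Norm

We use two known results.

- Mao, Siegel and Xu (2024, Theorem 1) prove that $\|F|_\Omega\|_V\lesssim\|F\|_{H^{(d+3)/2}(\mathbb R^d)}$.
- Let a class have worst-case Rademacher complexity $\mathfrak R_n$. With probability $1-\zeta$, each member with margin at least one on the sample has error $O(\mathfrak R_n^2\log^3n+\log(1/\zeta)/n)$. This is Theorem 1 of Srebro, Sridharan and Tewari (2010), applied to a smooth loss equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$.

*Proof of Proposition 6.* Write the positive class as $\bigcap_j\{\ell_j>0\}$, and put $q=\sum_j(-\ell_j)_+$. This score has finite variation norm and vanishes exactly on the closure of the positive class. The set $W=\{0<q\le\tau\}$ lies in $\{D\le\tau\}$, so $P(W)\lesssim\tau$. The function

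$$g=2-4q/\tau+3G_W$$

has margin at least one on the sample. By the embedding and Lemma 7(b) with $\xi=3$,

$$\mathbb E\|g\|_V^2\lesssim\tau^{-2}+n^{1+3/d}\tau .$$

Take $\tau=n^{-1/3-1/d}$. By Markov's inequality, $\|f\|_V\le\Lambda:=C_\zeta n^{1/3+1/d}$ with probability at least $1-\zeta/2$.

By the contraction inequality, the variation ball of radius $\Lambda$ has $\mathfrak R_n\lesssim\Lambda/\sqrt n$. The second result, with confidence $1-\zeta/2$, then gives $R(f)\le C_\zeta n^{-1/3+2/d}\log^3n$. ∎
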